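# The Cost of a Hypothesis Space: Emptying Version Spaces and the Optimal Sample Complexity of Proper Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many random examples are needed to learn a target class $C$ when the hypothesis must be taken from a prescribed space $H\supseteq C$. The answer holds for every such pair on a countable instance space, up to absolute constant factors in the sample size and a factor of two in the error $\varepsilon$. It is a sum of two terms. The first is $(d+\ln(1/\delta))/\varepsilon$, where $d$ is the Vapnik–Chervonenkis dimension of $C$ and $\delta$ is the failure probability. The second is the number of examples needed to *empty* the version space of $C$ when the examples come from a concept that is far from $H$. One algorithm attains this bound for every pair, and it needs labels only for the first term. For $H=C$ we also give a combinatorial dimension that determines which classes can be learned at the rate $1/\varepsilon$, and with what constant. As applications, we show that classes with contractible version spaces can be learned properly with no logarithmic loss, while for unions of boxes no proper algorithm improves on the classical bound.

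## Introduction

A learning system is often required to state its conclusions in a particular language. A physician may accept a diagnostic rule that is a disjunction of five conditions on laboratory values, and reject a vote among several such rules even if the vote is more accurate. A restriction of this kind is the most common form of inductive bias. This paper asks what it costs in training examples.

Haussler [13] measured the bias of a hypothesis space by its growth function and its Vapnik–Chervonenkis (VC) dimension $d$, and related these to performance in Valiant's framework [21]. Any algorithm that returns a consistent hypothesis from the target class needs only $O((d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ examples [4]. Every algorithm needs $\Omega((d+\ln(1/\delta))/\varepsilon)$ [8]. Hanneke [12], building on Simon [19], showed that the lower bound can be attained. His algorithm, like the later ones in [1, 16, 18], returns a majority vote, which in general lies outside the given language.

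For algorithms that must stay inside the language, the VC dimension does not determine the answer. An algorithm whose hypotheses lie in the target class is called *proper*. Some classes can be learned properly without the factor $\ln(1/\varepsilon)$ (see e.g. [3, 5]), and others of the same dimension cannot [5].

The closest earlier work is that of Bousquet, Hanneke, Moran and Zhivotovskiy [5]. They consider the dual Helly number $k$, which is the largest size of a minimal sample inconsistent with the class. Under a closure assumption they prove an upper bound of order $k^2(d\ln k+\ln(1/\delta))/\varepsilon$, and for small $\varepsilon$ a lower bound of order $(d+\ln k+\ln(1/\delta))/\varepsilon$. These bounds can be far apart, and the upper bound says nothing when $k$ is infinite. They obtain the optimal rate for halfspaces by a separate argument based on stable sample compression.

We find the missing quantity in Mitchell's version space [17]. As noted in [13], a version space can be exhausted in two ways. If the target is in the class, it contracts around the target. If not, it eventually becomes empty, which is the usual signal that the bias should be shifted [20]. Analyses of learning have concentrated on the first process. We show that the second determines the performance of the best algorithm, *even though the target is promised to lie in the class*.

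Let $S(\varepsilon,\delta)$ be the least number of examples with which $C$ can be learned using hypotheses from $H$. Let $E(\varepsilon)$ be the least number of random examples that empties the version space of $C$, except with probability $2^{-d}$, whenever every hypothesis in $H$ has error more than $\varepsilon$. Our main result (Theorem 2.2) is that

$$c_0\left(\frac{d+\ln(1/\delta)}{\varepsilon}+E(2\varepsilon)\right)\le S(\varepsilon,\delta)\le c_1\left(\frac{d+\ln(1/\delta)}{\varepsilon}+E(\varepsilon/2)\right),$$

where $c_0$ and $c_1$ are absolute positive constants. No assumption is made about the VC dimension of $H$. Like the growth function, $E$ is defined by counting on finite samples and makes no reference to an algorithm.

The lower bound is related to the observation of Goldreich, Goldwasser and Ron [11] that a proper learning algorithm can be used to test whether the target lies in the class. The main work is in the converse, which turns a guarantee about targets far from $H$ into a learning algorithm for targets in $C$.

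The paper is arranged as follows. Section 1 gives the learning model. Section 2 defines $E$, states the main theorem and proves its lower bound. Section 3 bounds the overlap between the errors of two independently trained hypotheses. Section 4 uses this bound to analyze the learning algorithm, and shows that for every hypothesis space high confidence has only an additive cost (Corollary 4.5). Section 5 introduces the hollow dimension, which determines the best constant in a bound of order $1/\varepsilon$ for proper learning (Theorem 5.2). Sections 6 and 7 apply the main theorem in its two directions. The conclusion describes what remains open.

### Notation

We write $\ln$ for the natural logarithm and $A\triangle B$ for symmetric difference. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. We often use the following form of the Chernoff bound. If $Z$ is binomial or Poisson with mean at least $\mu>0$, and $0\le z\le\mu$, then

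$$\Pr(Z\le z)\le \exp\bigl(-(\mu-z)^2/(2\mu)\bigr).\tag{1}$$

## 1. Target Classes and Hypothesis Spaces

The *instance space* $X$ is any finite or countable set. This covers the attribute-based spaces of [13] when linear attributes take integer or rational values. None of our constants depends on $X$.

A *concept* is any subset of $X$. An *example* of a concept $g$ is an instance labeled by its membership in $g$. A *sample* is a finite sequence of examples of one concept. Repetitions are allowed and are counted. Under a distribution $P$ on $X$, the *error* of $h$ with respect to $g$ is $P(h\triangle g)$.

Throughout, $C$ is a class of at least three concepts with finite VC dimension $d\ge1$, and $H$ is any class that contains $C$. The *version space* of a sample is the set of concepts in $C$ that are consistent with it.

**Definition 1.1.** The *sample complexity* $S(\varepsilon,\delta)=S_{C,H}(\varepsilon,\delta)$ is the least $m$ for which some randomized algorithm has the following property. It always returns a member of $H$, and for every $c\in C$ and every $P$, given $m$ independent random examples of $c$, it returns a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$.

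We place no limit on computation. We use the following known result.

**Theorem 1.2** [4, 8, 12]. *For all $0<\varepsilon,\delta<1$, an algorithm that may return any subset of $X$ can learn $C$ from $O((d+\ln(1/\delta))/\varepsilon)$ examples. For $\varepsilon\le1/8$ and $\delta\le1/100$, every algorithm requires $\Omega((d+\ln(1/\delta))/\varepsilon)$ examples.*

## 2. Emptying a Version Space

Let $g$ be any concept and $P$ any distribution. We say that $(P,g)$ is *$\varepsilon$-far* if

$$\inf_{h\in H}P(h\triangle g)>\varepsilon.$$

We write $\operatorname{surv}_n(P,g)$ for the probability that $n$ independent random examples of $g$ have a nonempty version space. Distance is measured from $H$, whereas the version space is taken in $C$.

**Definition 2.1.** Consider the samples $G$ on which every hypothesis in $H$ makes more than $\varepsilon|G|$ mistakes. For each, take the fraction of the $|G|^n$ sequences of $n$ members of $G$ that are consistent with some concept in $C$. The *survival function* $\Gamma(n,\varepsilon)$ is the supremum of these fractions, or $0$ if there is no such $G$. The *emptying number* $E(\varepsilon)=E_{C,H}(\varepsilon)$ is the least $n\ge1$ with $\Gamma(n,\varepsilon)\le2^{-d}$.

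The survival function is nonincreasing in both arguments. Every distribution on $X$ is a limit in total variation of distributions with finite support and rational probabilities. Hence

$$\operatorname{surv}_n(P,g)\le\Gamma(n,\varepsilon)\quad\text{whenever $(P,g)$ is $\varepsilon$-far.}\tag{2}$$

As an example, let $X$ be defined by one nominal attribute $A$ with $N$ values, and let $C=H$ consist of the concepts $A=v$. Then $d=1$. Let $G$ list all $N$ values as negative examples. Every hypothesis makes one mistake on $G$, but the version space survives until every value has been drawn. Thus $E(\varepsilon)$ is at least of order $N\ln N$ for $\varepsilon<1/N$. If the empty concept is added to $H$, this sample ceases to be far.

**Theorem 2.2.** *There are absolute positive constants $c_0$ and $c_1$ such that for every $C$, every $H\supseteq C$, and all $0<\varepsilon\le1/8$ and $0<\delta\le1/100$,*

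$$c_0\left(\frac{d+\ln(1/\delta)}{\varepsilon}+E_{C,H}(2\varepsilon)\right)\le S_{C,H}(\varepsilon,\delta)\le c_1\left(\frac{d+\ln(1/\delta)}{\varepsilon}+E_{C,H}(\varepsilon/2)\right).$$

*Moreover, the upper bound is attained by an algorithm that reads the labels of only $O((d+\ln(1/\delta))/\varepsilon)$ of its examples.*

We prove the lower bound here and the upper bound in Section 4.

**Lemma 2.3.** *Let $m=S(\varepsilon,1/2)$.*

(a) *If $n\ge20m$, then $\Gamma(n,1.1\varepsilon)\le2e^{-\varepsilon n/2000}$.*

(b) *If $n\ge2m$, then $\Gamma(n,4\varepsilon)\le2e^{-\varepsilon n/4}$.*

**Proof.** Let $(P,g)$ be $\varepsilon'$-far, where $\varepsilon'=1.1\varepsilon$ in (a) and $\varepsilon'=4\varepsilon$ in (b). Draw a sample $Z$ of $n$ random examples of $g$. Choose $m$ positions of $Z$ uniformly with replacement, and run the algorithm that attains $m$ on the examples at those positions. Let $F$ be the event that its hypothesis makes at most $\varepsilon n$ mistakes on $Z$.

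If $Z$ is consistent with some $c\in C$, then the algorithm has received independent examples of $c$ under the uniform distribution on $Z$. In that case $\Pr(F\mid Z)\ge1/2$. Therefore $\operatorname{surv}_n(P,g)\le2\Pr(F)$.

Now condition instead on the chosen positions, the examples at those positions, and the random choices of the algorithm. This fixes a hypothesis in $H$. At least $n-m$ examples remain. They are independent, and each is misclassified with probability more than $\varepsilon'$. The expected number of mistakes on them is at least $1.045\varepsilon n$ in (a) and at least $2\varepsilon n$ in (b). Both claims follow from (1). □

Part (a) gives $E(2\varepsilon)\le20S(\varepsilon,1/2)+O(d/\varepsilon)$. In particular, $E$ is always finite. Together with Theorem 1.2, this proves the lower bound of Theorem 2.2.

We also need a way to show that a version space is likely to survive. It is enough to have a family of concepts whose errors overlap little, even if each has a large error.

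**Lemma 2.4.** *Let $c_1,\dots,c_N\in C$, with repetitions allowed, and let $D_i=c_i\triangle g$. Then*

$$\operatorname{surv}_n(P,g)\ge\Bigl(N^{-2}\sum_{i,j}e^{2nP(D_i\cap D_j)}\Bigr)^{-1}-e^{-n/4}.$$

**Proof.** Draw a Poisson number of examples, with mean $2n$. Let $Y_i=e^{2nP(D_i)}$ if $c_i$ is consistent with them, and $Y_i=0$ otherwise. Then $\mathbb EY_i=1$ and $\mathbb EY_iY_j=e^{2nP(D_i\cap D_j)}$. For $Y=N^{-1}\sum_iY_i$, the Cauchy–Schwarz inequality gives $\Pr(Y>0)\ge1/\mathbb EY^2$.

If $Y>0$ and at least $n$ examples were drawn, then the first $n$ have a nonempty version space. By (1), fewer than $n$ are drawn with probability at most $e^{-n/4}$. □

## 3. The Overlap of Two Independent Hypotheses

A concept that fits $k$ examples may have error of order $(d/k)\ln(k/d)$. Two concepts fitted to independent samples are wrong *together* on a set of probability only $O(d/k)$.

For consistent concepts this was proved in expectation by Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1], following an idea of Simon [19], and with optimal confidence by Rawal and Zhivotovskiy [18]. Expressing the overlap through the probabilities that given points are misclassified is a device from that line of work. We need an exponential moment, and we must allow some mistakes on the sample, so we give a complete proof. The reader who accepts Theorem 3.3 can go directly to Section 4.

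Fix $P$, a concept $g$ and a real number $b\ge0$. For a sequence $x$ of instances, let $\mathcal D(x)$ consist of the empty set and all sets $c\triangle g$, with $c\in C$, that contain at most $b$ terms of $x$. In the next two lemmas $x$ consists of $k$ independent random instances, $u\ge1$, and $s=b+d+u$.

**Lemma 3.1.** *Let $j\ge0$ be an integer and let $B\subseteq X$ satisfy $P(B)\le2^js/k$. With probability at least $1-2^{-j-1}e^{-u}$, every $D\in\mathcal D(x)$ satisfies $P(D\cap B)\le35(j+1)s/k$.*

**Proof.** Put $T=35(j+1)s$ and draw a second sequence $x'$ of $k$ instances. If the conclusion fails for $x$, then by (1), with probability at least $1/2$ some set $(c\triangle g)\cap B$ contains at most $b$ terms of $x$ and at least $T/2$ terms of $x'$. We bound the probability of this last event.

Fix the $2k$ instances and exchange $x_i$ with $x_i'$ with probability $1/2$, independently for each $i$. A given set can witness the event only if it meets at least $T/2$ of the pairs. If $V$ counts its terms in $x$ after the exchanges, then

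$$\Pr(V\le b)\le2^b\,\mathbb E2^{-V}\le2^b(3/4)^{T/2}\le2^be^{-T/7}.$$

Suppose $M$ of the $2k$ instances lie in $B$. By Sauer's lemma, the sets $(c\triangle g)\cap B$ induce at most $\sum_{i\le d}\binom Mi$ dichotomies of the $2k$ instances. The expectation of this number is at most

$$\sum_{i\le d}\frac{(2^{j+1}s)^i}{i!}\le2^{(j+1)d}e^s.$$

The conclusion therefore fails with probability at most $2^{1+(j+1)d+b}e^{s-5(j+1)s}$. Each of the five numbers $1$, $(j+1)d+b$, $s$, $j+1$ and $u$ is at most $(j+1)s$. Hence this probability is at most $2^{-j-1}e^{-u}$. □

Integrals and norms below are taken with respect to $P$ or its powers.

**Lemma 3.2.** *There is an absolute constant $K_0\ge1$ such that for each bounded function $\varphi\ge0$ on $X$, with probability at least $1-e^{-u}$,*

$$\int_D\varphi\le K_0(s/k)^{2/3}\|\varphi\|_3\quad\text{for all }D\in\mathcal D(x).$$

**Proof.** We may assume that $\|\varphi\|_3=1$. Put $\tau_j=(2^js/k)^{-1/3}$ and $B_j=\{\varphi>\tau_j\}$, so that $P(B_j)\le2^js/k$. With probability at least $1-e^{-u}$, Lemma 3.1 holds for all the $B_j$ at once. The integral of $\varphi$ over $B_0$ is at most $\tau_0^{-2}$, and $\varphi\le\tau_{j-1}$ on $B_j\setminus B_{j-1}$. Thus

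$$\int_D\varphi\le(s/k)^{2/3}\Bigl(1+35\sum_{j\ge1}(j+1)2^{-(j-1)/3}\Bigr),$$

and the series converges. □

**Theorem 3.3.** *There is an absolute constant $0<\gamma\le1/4$ with the following property. Let $x$ and $x'$ be independent sequences of independent random instances, each of fixed length at least $k>0$. Let $D\in\mathcal D(x)$ be a function of $x$, and let $D'\in\mathcal D(x')$ be a function of $x'$. Then*

$$\mathbb E\exp\bigl(\gamma kP(D\cap D')\bigr)\le2e^{b+d}.$$

**Proof.** Fix an integer $r\ge1$. For $y\in X^r$ let $p(y)=\Pr(y\in D^r)$, and define $p'$ in the same way from $D'$. By independence,

$$\mathbb E\,P(D\cap D')^r=\int pp'\le\|p\|_2\|p'\|_2.\tag{3}$$

For $u\ge1$ put $\theta=K_0((b+d+u)/k)^{2/3}$. We claim that every bounded $\Phi\ge0$ on $X^r$ satisfies

$$\int p\,\Phi=\mathbb E\int_{D^r}\Phi\le\theta^r\|\Phi\|_3+re^{-u}\|\Phi\|_1.\tag{4}$$

Let $\Phi_i(y_1,\dots,y_i)$ be the $L^3$ norm of $\Phi$ in its last $r-i$ variables. Thus $\Phi_r=\Phi$ and $\Phi_0=\|\Phi\|_3$. For $1\le i\le r$, call a prefix $(y_1,\dots,y_{i-1})$ *good* if

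$$\int_D\Phi_i(y_1,\dots,y_{i-1},\cdot)\le\theta\,\Phi_{i-1}(y_1,\dots,y_{i-1}).$$

Consider the tuples in $D^r$ whose $r$ prefixes are all good. Integrating over $y_r,y_{r-1},\dots,y_1$ in turn shows that they contribute at most $\theta^r\|\Phi\|_3$. By Lemma 3.2, each fixed tuple has a prefix that is not good with probability at most $re^{-u}$. This proves (4).

For $0<v\le1$ let $\beta(v)$ be the measure of $\{p\ge v\}$. Apply (4) to the indicator of this set, with $u=\ln(4r/v)$. We get $v\beta\le\theta^r\beta^{1/3}+v\beta/4$, and hence

$$\beta(v)\le2v^{-3/2}\Bigl(K_0^{3/2}\bigl(b+d+\ln(4r/v)\bigr)/k\Bigr)^r.$$

Now $\|p\|_2^2=\int_0^12v\beta(v)\,dv$. Substituting $v=e^{-2w}$ gives

$$\|p\|_2^2\le8\bigl(K_0^{3/2}/k\bigr)^r\int_0^\infty(b+d+\ln(4r)+2w)^re^{-w}\,dw.$$

By Minkowski's inequality, together with $\int_0^\infty w^re^{-w}dw\le r^r$ and $\ln(4r)\le2r$, the last integral is at most $(b+d+4r)^r$. The same argument applies to $p'$. With $K=32K_0^{3/2}$, inequality (3) becomes

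$$\mathbb E\,P(D\cap D')^r\le\bigl(K(b+d+r)/k\bigr)^r.$$

Take $\gamma=1/(2eK)$ and expand the exponential. Since $(b+d+r)^r/r!\le e^{b+d+r}$, the $r$th term has expectation at most $2^{-r}e^{b+d}$. □

## 4. An Optimal Algorithm for Every Hypothesis Space

By Theorem 1.2 it is cheap to find a concept $g$ close to the target. The difficulty is to translate $g$ into $H$ without knowing the distribution.

The algorithm below fits a concept from $C$ to every subset of a sample labeled by $g$. The errors of these concepts overlap little under the true distribution. Under *any* distribution with this property, the version space survives too long for $g$ to be far from $H$. The distributions with this property form a convex set, so one random hypothesis serves for all of them. We begin with this last step.

**Lemma 4.1.** *Let $g$ be a concept and let $t\ge1$. Let $\mathcal P$ be a nonempty convex set of distributions such that $(P,g)$ is not $\varepsilon$-far for any $P\in\mathcal P$. There is a randomized procedure that, given $O(t/\varepsilon)$ unlabeled instances from any $P\in\mathcal P$, returns $h\in H$ with $P(h\triangle g)\le1.25\varepsilon$ with probability at least $1-3e^{-t}$.*

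**Proof.** Let $\bar H$ be the closure of $H$ in the compact metrizable space $\{0,1\}^X$. Since $X$ is countable, $P(h\triangle g)$ is continuous in $h$ for each $P$. The probability measures $\pi$ on $\bar H$ form a weakly compact convex set. The function $\mathbb E_{h\sim\pi}P(h\triangle g)$ is affine in $\pi$ and in $P$, and continuous in $\pi$. By the minimax theorem [10],

$$\min_\pi\sup_{P\in\mathcal P}\mathbb E_{h\sim\pi}P(h\triangle g)=\sup_{P\in\mathcal P}\inf_{h\in H}P(h\triangle g)\le\varepsilon.$$

Draw $\lceil11t\rceil$ candidates from a minimizing $\pi$. By Markov's inequality, each has error at most $1.1\varepsilon$ with probability at least $1/11$. So some candidate does, except with probability $e^{-t}$.

Draw $O(t/\varepsilon)$ instances and keep the candidate $\bar h$ that disagrees with $g$ on the fewest of them. By the Chernoff bounds for both tails and a union bound, $P(\bar h\triangle g)\le1.2\varepsilon$, except with a further probability $e^{-t}$.

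Finally, fix an enumeration of $X$ and draw $\lceil20t/\varepsilon\rceil$ more instances. Let $i$ be the largest index drawn. Except with probability $e^{-t}$, the instances beyond $i$ have total probability at most $\varepsilon/20$. Return any $h\in H$ that agrees with $\bar h$ on the first $i$ instances. One exists because $\bar h\in\bar H$. □

Put $a=64/\gamma$. The algorithm has positive integer parameters $n,m$ and real parameters $t\ge1$, $0<\alpha<1$ and $\varepsilon>0$. We write

$$b=2\alpha m+t,\qquad\sigma=\alpha+(d+t)/m.$$

**Algorithm 4.2** (Learning $C$ with hypotheses from $H$).

*Step 1.* Use Theorem 1.2 to find a concept $g$ that has error at most $\alpha$ with probability at least $1-e^{-t}$.

*Step 2.* Draw unlabeled instances $x_1,\dots,x_m$. For each $I\subseteq\{1,\dots,m\}$, choose $c_I\in C$ that disagrees with $g$ on at most $b$ of the instances $(x_i)_{i\in I}$. The choice must not depend on the other instances. Put $D_I=c_I\triangle g$.

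*Step 3.* Let $\mathcal P$ be the set of all distributions $Q$ such that

$$4^{-m}\sum_{I,J}e^{2nQ(D_I\cap D_J)}\le e^{an\sigma}.\tag{5}$$

*Step 4.* Apply Lemma 4.1 to $g$ and $\mathcal P$, using fresh instances, and return its hypothesis.

If some $c_I$ does not exist or $\mathcal P$ is empty, the algorithm returns an arbitrary member of $H$. Training on overlapping subsamples is an idea from [12, 16]. There the resulting concepts are combined by a vote. Here they serve only to constrain the unknown distribution.

**Theorem 4.3.** *Suppose that $m\ge an$ and*

$$\Gamma(n,\varepsilon)+e^{-n/4}<e^{-an\sigma}.\tag{6}$$

*Then for every target in $C$ and every distribution, Algorithm 4.2 returns a hypothesis of error at most $1.25\varepsilon+\alpha$ with probability at least $1-6e^{-t}$. It uses $O((d+t)/\alpha)$ labeled examples and $m+O(t/\varepsilon)$ unlabeled instances.*

**Proof.** The left side of (5) is convex in $Q$, so $\mathcal P$ is convex. For $Q\in\mathcal P$, Lemma 2.4 and (6) give

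$$\operatorname{surv}_n(Q,g)\ge e^{-an\sigma}-e^{-n/4}>\Gamma(n,\varepsilon).$$

By (2), $(Q,g)$ is not $\varepsilon$-far. Thus Lemma 4.1 applies in Step 4. It remains to show that, with high probability, all the $c_I$ exist and the true distribution $P$ lies in $\mathcal P$.

Fix a concept $g$ for which Step 1 has succeeded. Let $V$ be the number of $x_i$ on which $g$ disagrees with the target. Since $\mathbb Ee^V\le e^{2\alpha m}$, we have $V\le b$ except with probability $e^{-t}$. In that case the target is an admissible choice for every $c_I$. For the purposes of the next estimate, put $D_I=\emptyset$ when $c_I$ does not exist.

Consider a pair $I,J$ for which $I\setminus J$ and $J\setminus I$ both have at least $m/8$ members. Condition on the instances indexed by $I\cap J$. Then $D_I$ and $D_J$ are functions of independent sequences and satisfy the assumptions of Theorem 3.3. Hence

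$$\mathbb E\exp\bigl(\gamma mP(D_I\cap D_J)/8\bigr)\le2e^{b+d}.$$

By (1), the other pairs form a fraction at most $2e^{-m/32}$ of all pairs. For each of them the exponential is at most $e^{m/32}$, because $\gamma\le1/4$. The average over all pairs therefore has expectation at most $4e^{b+d}$. By Markov's inequality, except with probability $e^{-t}$,

$$4^{-m}\sum_{I,J}\exp\bigl(\gamma mP(D_I\cap D_J)/8\bigr)\le4e^{b+d+t}.$$

Raise this to the power $16n/(\gamma m)$, which is at most $1$, and apply Jensen's inequality. For $Q=P$, the logarithm of the left side of (5) is at most

$$\frac{16n}{\gamma m}(2\alpha m+d+2t+\ln4)\le an\sigma.$$

So $P\in\mathcal P$. The result follows from Lemma 4.1 and the triangle inequality, on adding the failure probabilities. □

**Corollary 4.4.** *For $0<\varepsilon<1$, $S(1.3\varepsilon,1/2)=O(E(\varepsilon)+d/\varepsilon)$.*

**Proof.** Take

$$n=\max(E(\varepsilon),12d),\quad m=\lceil16an\rceil,\quad t=3,\quad\alpha=\min\bigl(\varepsilon/20,\ d/(4an)\bigr).$$

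Then $an\sigma\le d/2$. The left side of (6) is at most $2^{-d}+e^{-3d}$, which is less than $e^{-d/2}$. Apply Theorem 4.3. □

The usual way to raise confidence is to repeat an algorithm $\ln(1/\delta)$ times, which multiplies its sample size. The next result shows that this is never necessary, whatever the hypothesis space.

**Corollary 4.5.** *For $0<\varepsilon,\delta<1$,*

$$S(1.5\varepsilon,\delta)=O\left(S(\varepsilon,1/2)+\frac{d+\ln(1/\delta)}{\varepsilon}\right),$$

*and only $O((d+\ln(1/\delta))/\varepsilon)$ of the examples need labels.*

**Proof.** Let $n=\max(20S(\varepsilon,1/2),\lceil8000/\varepsilon\rceil)$. By Lemma 2.3(a),

$$\Gamma(n,1.1\varepsilon)+e^{-n/4}\le3e^{-\varepsilon n/2000}<e^{-\varepsilon n/4000}.$$

Take $t=\ln(6/\delta)$, $\alpha=\varepsilon/(8000a)$ and $m=\lceil an+8000a(d+t)/\varepsilon\rceil$. Then $a\sigma\le\varepsilon/4000$, so Theorem 4.3 applies with $1.1\varepsilon$ in place of $\varepsilon$. The error is at most $1.375\varepsilon+\alpha\le1.5\varepsilon$. □

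Apply Corollary 4.4 at $\varepsilon/2$ and then Corollary 4.5 at $1.3\varepsilon/2$. Since $1.5\cdot1.3<2$, this completes the proof of Theorem 2.2.

## 5. The Hollow Dimension

From now on $H=C$. The emptying number describes the sample complexity at each accuracy. In this section we show that the best constant in a bound of order $1/\varepsilon$ is determined by finite configurations in $C$, much as the VC dimension is determined by shattered sets.

**Definition 5.1.** A *hollow family* consists of a sample $G$, concepts $c_1,\dots,c_N\in C$ with $N\ge2$, and positive integers $\omega,\eta$ such that

(1) every concept in $C$ makes at least $\omega$ mistakes on $G$,

(2) each $c_i$ makes at most $\eta$ mistakes on $G$, and

(3) for $i\ne j$, the concepts $c_i$ and $c_j$ have at most $\omega/80$ mistakes on $G$ in common.

Its *weight* is $(\omega/\eta)\ln N$. The *hollow dimension* $\operatorname{Hdim}(C)$ is the supremum of the weights of all hollow families, or $0$ if there is none.

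The hollow stars of [5] are instances of this definition with $\omega=\eta=1$. So is the nominal attribute of Section 2, which gives weight $\ln N$.

**Theorem 5.2.** *Let $W=\operatorname{Hdim}(C)$. If $W$ is finite, then for all $0<\varepsilon,\delta<1$,*

$$S_{C,C}(\varepsilon,\delta)=O\left(\frac{d+W+\ln(1/\delta)}{\varepsilon}\right).$$

*This bound is tight up to an absolute constant for $\delta\le1/100$ and all $\varepsilon$ below a positive threshold depending on $C$. If $W$ is infinite, then $\varepsilon S_{C,C}(\varepsilon,1/2)\to\infty$ as $\varepsilon\to0$.*

Thus proper learning matches the rate of Theorem 1.2 exactly when $\operatorname{Hdim}(C)=O(d)$. The proof is given in two lemmas.

**Lemma 5.3.** *If $C$ has a hollow family of weight $w$, then $S(\varepsilon,1/2)\ge(w-161)/(20\varepsilon)$ for all $\varepsilon\le\omega/(5|G|)$.*

**Proof.** Some example $z$ of $G$ is classified correctly by at least half of the $c_i$. Otherwise every example would be a common mistake of at least a quarter of the pairs, and some pair would have at least $|G|/4>\omega/80$ common mistakes. Keep only the $N'\ge N/2$ concepts that are correct on $z$.

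Let $g$ be a concept that labels $G$. Let $P$ draw uniformly from $G$ with probability $5\varepsilon|G|/\omega$, and draw $z$ otherwise. Then $(P,g)$ is $4\varepsilon$-far. Each remaining concept has error at most $5\varepsilon\eta/\omega$, and any two are wrong together with probability at most $\varepsilon/16$.

Put $n=\lfloor(\omega/\eta)\ln N'/(10\varepsilon)\rfloor$. In the average in Lemma 2.4, the terms with $i=j$ contribute at most $1$ and the others at most $e^{\varepsilon n/8}$. If $n\ge2S(\varepsilon,1/2)$, then Lemmas 2.3(b) and 2.4 give

$$\tfrac12e^{-\varepsilon n/8}\le2e^{-\varepsilon n/4}+e^{-n/4}\le3e^{-\varepsilon n/4},$$

so $\varepsilon n<15$. In either case $n\le2S(\varepsilon,1/2)+15/\varepsilon$. Since $n\ge(w-1)/(10\varepsilon)-1$, the result follows. □

**Lemma 5.4.** *Suppose that $W$ is finite, and let $f(\varepsilon)=\varepsilon S(\varepsilon,1/2)$. There is an absolute constant $B>1$ such that*

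$$f(B\varepsilon)\le\tfrac12f(\varepsilon)+O(d+W)\quad\text{for }0<\varepsilon<1/B.$$

**Proof.** Put $B=8000/\gamma$ and $\varepsilon_1=B\varepsilon/2$. Let $\Lambda\ge2$ be an absolute constant to be chosen below, and put

$$N=\lfloor e^{4\Lambda W}\rfloor+1,\quad u=\ln(20N^2),\quad m=\lceil32(d+u)/\varepsilon\rceil,\quad M=S\bigl(2\varepsilon,1/(20N)\bigr).$$

Fix subsets $I_1,\dots,I_N$ of $\{1,\dots,m\}$ with $|I_i\setminus I_j|\ge m/8$ for all $i\ne j$. Random subsets have this property with positive probability, since $N^2e^{-m/32}<1$.

We describe an algorithm for a target $c$ and a distribution $P$. First it uses $O(d/\varepsilon)$ examples to find a concept $g$ that has error at most $\varepsilon$, except with probability $1/20$. It then draws $m$ examples $x_1,\dots,x_m$. Let $P_i$ be the distribution that draws from $P$ with probability $1/\Lambda$, and otherwise draws uniformly from the examples indexed by $I_i$. For each $i$, it runs the algorithm attaining $M$ on $M$ examples from $P_i$, and obtains $c_i\in C$.

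All $N$ runs use the same coins to decide which draws come from $P$, and the same fresh examples for those draws. By Markov's inequality, more than $20M/\Lambda$ fresh examples are required with probability at most $1/20$. We analyze the runs with an unlimited supply and count that event as a failure.

Except with probability $1/20$, each $c_i$ has error at most $2\varepsilon$ under $P_i$. Then $P(c_i\triangle c)\le2\Lambda\varepsilon$, and $c_i$ makes at most $b=4\varepsilon m$ mistakes on the examples indexed by $I_i$.

Put $D_i=c_i\triangle c$ if $c_i$ makes at most $b$ such mistakes, and $D_i=\emptyset$ otherwise. For $i\ne j$, condition on everything except the examples indexed by $I_i\setminus I_j$ and $I_j\setminus I_i$. Apply Theorem 3.3, with $c$ as the fixed concept, and then Markov's inequality. Except with probability $2e^{-u}$,

$$P(D_i\cap D_j)\le\frac{8(b+d+u)}{\gamma m}\le\frac{40\varepsilon}{\gamma}.$$

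This holds for all pairs except with probability $1/20$.

If none of these failures occurs, $P$ lies in the convex set $\mathcal P$ of distributions $Q$ that satisfy

$$Q(c_i\triangle g)\le3\Lambda\varepsilon,\qquad Q\bigl((c_i\triangle g)\cap(c_j\triangle g)\bigr)\le41\varepsilon/\gamma\qquad\text{for all }i\ne j.$$

Suppose that $(Q,g)$ were $\varepsilon_1$-far for some $Q\in\mathcal P$. Note that $41\varepsilon/\gamma<\varepsilon_1/80$. Approximating $Q$ closely by a finite sample $G$ would then give a hollow family with $\omega>\varepsilon_1|G|$ and $\eta\le4\Lambda\varepsilon|G|$. Its weight would be at least $\ln N/(4\Lambda)>W$, which is impossible.

Hence Lemma 4.1 applies, with $\varepsilon_1$ in place of $\varepsilon$ and $t=3$. It returns a member of $C$ with error at most $1.25\varepsilon_1+\varepsilon\le B\varepsilon$. The total failure probability is at most $4/20+3e^{-3}<1/2$. Therefore

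$$S(B\varepsilon,1/2)\le20M/\Lambda+O((d+\ln N)/\varepsilon).$$

By Corollary 4.5, $M\le K_1\bigl(S(\varepsilon,1/2)+(d+\ln N)/\varepsilon\bigr)$ for an absolute constant $K_1\ge1$. Choosing $\Lambda=40BK_1$ proves the lemma. □

**Proof of Theorem 5.2.** Iterating Lemma 5.4 gives $f(\varepsilon)\le2^{-j}f(\varepsilon/B^j)+O(d+W)$ for every $j$. The bound for consistent algorithms [4] gives $f(\varepsilon)=O(d\ln(2/\varepsilon))$, so the first term tends to zero as $j$ grows. Corollary 4.5 now gives the upper bound. The lower bounds follow from Lemma 5.3 and Theorem 1.2. □

## 6. Classes with Contractible Version Spaces

Theorem 2.2 lets us prove that an optimal proper algorithm exists by counting consistent subsamples. Such counts have been studied in combinatorial geometry.

For a sample $G$, the sets of positions of $G$ whose examples have a nonempty version space form a simplicial complex $K(G)$. The *Leray number* of $C$ is the least $\ell\ge0$ such that, for every $G$, the reduced rational homology of $K(G)$ vanishes in all dimensions $\ell$ and above.

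The following is a limiting form of the upper bound theorem of Eckhoff [7] and Kalai [14] for families of convex sets (see [2] for its topological setting). We include a short derivation.

**Lemma 6.1.** *If $C$ has Leray number at most $\ell$, then*

$$\Gamma(n,\varepsilon)\le\sum_{i\le\ell}\binom ni\varepsilon^i(1-\varepsilon)^{n-i}.$$

**Proof.** Suppose that the best concept in $C$ errs on a fraction $\varepsilon'>\varepsilon$ of $G$. Let $N=|G|$, so that the largest face of $K(G)$ has $\rho=(1-\varepsilon')N$ members. Let $R$ be the quotient of $\mathbb Q[y_1,\dots,y_N]$ by the monomials whose supports are not faces. The remaining monomials form a basis of $R$.

The ring $R$ has Krull dimension $\rho$. By Hochster's formula, its Castelnuovo–Mumford regularity is at most $\ell$ (see [15]). By Noether normalization, $R$ is a finitely generated module over a polynomial subring generated by $\rho$ linear forms. Its regularity over this subring is the same, so it is generated over the subring in degrees at most $\ell$ [9, Chapter 4].

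Complete these forms to a basis of all linear forms by adding $N-\rho$ others. The degree $n$ part of $R$ is then spanned by the monomials in the new basis that have degree at most $\ell$ in the added forms. So the number of multisets of $n$ positions with a nonempty version space is at most the number of multisets of $n$ positions with at most $\ell$ members in a fixed set of size $\varepsilon'N$.

Apply this to the sample that repeats $G$ exactly $j$ times, divide by the total number of multisets, and let $j\to\infty$. In the limit, a random multiset behaves as $n$ independent draws. We obtain the stated bound with $\varepsilon'$ in place of $\varepsilon$, and the bound is nonincreasing in this parameter. □

By (1), the lemma gives $E(\varepsilon)\le\lceil8(\ell+d)/\varepsilon\rceil$. Theorem 2.2 now yields the following.

**Corollary 6.2.** *A class of VC dimension $d$ and Leray number $\ell$ can be learned properly from $O((d+\ell+\ln(1/\delta))/\varepsilon)$ examples.*

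We mention two cases.

First, suppose that each labeled instance is assigned an open set of parameters in $\mathbb R^p$, that a sample is consistent with $C$ exactly when its sets intersect, and that every nonempty finite intersection is contractible. By the nerve theorem, $K(G)$ has the homology of an open subset of $\mathbb R^p$, so $\ell\le p$. For halfspaces the sets are convex, and we recover the optimal bound of [5]. The corollary needs neither convexity nor a compression scheme.

Second, a class on a finite instance space is *ample* if, for every set it shatters, it contains a full Boolean cube on the coordinates in that set. The version spaces of an ample class are ample, and the complex formed by the cubes of a nonempty ample class is contractible (see [6]). By the nerve theorem, $K(G)$ has the homology of a subcomplex of the cube complex of $C$. That complex has dimension $d$, so $\ell\le d+1$. Hence every ample class has proper sample complexity $\Theta((d+\ln(1/\delta))/\varepsilon)$.

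## 7. Unions of Boxes

We now give one of the concept languages of [13] for which the logarithmic factor cannot be avoided. Let $X$ be defined by four integer-valued linear attributes, and let $C$ consist of the 4-DNF concepts with at most $s$ terms. These are the unions of at most $s$ boxes.

**Corollary 7.1.** *For even $s\ge2$, $\varepsilon\le1/(12s)$ and $\delta\le1/100$,*

$$S_{C,C}(\varepsilon,\delta)=\Theta\left(\frac{s\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}\right).$$

**Proof.** The growth function of $C$ is at most $m^{8s}$ for $m\ge2$. So every consistent algorithm attains the upper bound, by [13, Theorem 3.3].

For the lower bound, let $N=2L+1$ be the largest odd integer that is at most $1/(6\varepsilon)$. Then $N>s$. For a residue $i$ modulo $N$, let $u(i)$ and $v(i)$ be the representatives of $i$ and $i+L$ in $\{0,\dots,N-1\}$. Define positive examples $p_i$ and negative examples $z_i$ by

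$$p_i=\bigl(u(i),u(i),v(i),v(i)\bigr),\qquad z_i=\bigl(u(i),u(i+L),v(i),v(i+L)\bigr).$$

We call these $2N$ examples a *group*.

A box that contains $p_i$ and $p_{i+L}$ contains $z_i$. The pairs $\{i,i+L\}$ are the edges of a cycle of odd length $N$, so any two boxes make at least one mistake on the group. A single box that contains $k$ positive examples omits $N-k$ of them and contains at least $2k-N$ negative ones. It therefore makes at least $N/2$ mistakes.

On the other hand, any $L$ cyclically consecutive residues form an interval under at least one of $u$ and $v$, and they include no pair $\{i,i+L\}$. The smallest box around the corresponding positive examples thus contains no $z_i$. It follows that two boxes are consistent with the group once any single positive example is removed.

Let $G$ consist of $q=s/2$ copies of the group, where copy $r$ is translated by $r(N+1)$ in every coordinate, for $0\le r<q$. Between each two consecutive copies lies one integer point of the main diagonal. Add it to $G$ as a negative example, $N$ times. Then $2Nq\le|G|<3Nq$.

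Every union of $s$ boxes makes at least $q$ mistakes on $G$. If some box contains positive examples from two copies, it makes at least $N$ mistakes on the diagonal. Otherwise, either some copy has its positive examples met by at most one box, which gives at least $N/2$ mistakes, or every copy has them met by exactly two boxes, which gives a mistake in each copy. So every concept errs on more than a fraction $1/(3N)\ge2\varepsilon$ of $G$.

Now draw $n=\lfloor\frac12Nq\ln N\rfloor$ examples from $G$. Each positive example is missed with probability at least $e^{-n/(Nq)}\ge N^{-1/2}$. The events that particular examples are drawn are negatively associated. Hence the probability that some copy has all its positive examples drawn is at most $qe^{-\sqrt N}<1/2$. In all other cases the version space survives. Thus $E(2\varepsilon)>n$, and Theorem 2.2 gives the result. □

## 8. Conclusion

The sample complexity of learning with a prescribed hypothesis space has two parts. The VC dimension of the target class measures the cost of learning to predict. The emptying number measures the cost of expressing the prediction in the required language, and this second cost can be paid with unlabeled instances. Its size is the number of examples needed to discover that the bias is wrong, in the cases where it is wrong.

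The results have several limitations. First, Algorithm 4.2 is not computationally efficient. It considers every subset of its sample and solves a game over the whole hypothesis space. It would be useful to know when the same sample size can be achieved in polynomial time, given a procedure that minimizes error over $H$.

Second, our algorithms are randomized and need not return a consistent hypothesis. We have not determined the sample complexity of the best algorithm that uses $H$ consistently in the sense of [13].

Third, we assumed a countable instance space. Apart from avoiding questions of measurability, this assumption is used in (2) and in Lemma 4.1. An extension to general spaces would need a substitute for these two steps.

Finally, we have considered only correctly labeled examples of a single concept. For noisy examples one can replace the version space by the set of concepts that make few mistakes. Whether the time needed to empty that set again determines the cost of a hypothesis space is open.

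## REFERENCES

1. Aden-Ali, I., Høgsgaard, M.M., Larsen, K.G. and Zhivotovskiy, N., Majority-of-three: The simplest optimal learner?, in: *Proceedings 37th Conference on Learning Theory* (2024).
2. Alon, N., Kalai, G., Matoušek, J. and Meshulam, R., Transversal numbers for hypergraphs arising in geometry, *Adv. Appl. Math.* **29** (2002) 79–101.
3. Auer, P. and Ortner, R., A new PAC bound for intersection-closed concept classes, *Machine Learning* **66** (2007) 151–163.
4. Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K., Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* **36** (1989) 929–965.
5. Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N., Proper learning, Helly number, and an optimal SVM bound, in: *Proceedings 33rd Conference on Learning Theory* (2020).
6. Chalopin, J., Chepoi, V., Moran, S. and Warmuth, M.K., Unlabeled sample compression schemes and corner peelings for ample and maximum classes, *J. Comput. Syst. Sci.* **127** (2022) 1–28.
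7. Eckhoff, J., An upper-bound theorem for families of convex sets, *Geom. Dedicata* **19** (1985) 217–227.
8. Ehrenfeucht, A., Haussler, D., Kearns, M. and Valiant, L.G., A general lower bound on the number of examples needed for learning, *Inf. Comput.* **82** (1989) 247–261.
9. Eisenbud, D., *The Geometry of Syzygies* (Springer, New York, 2005).
10. Fan, K., Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953) 42–47.
11. Goldreich, O., Goldwasser, S. and Ron, D., Property testing and its connection to learning and approximation, *J. ACM* **45** (1998) 653–750.
12. Hanneke, S., The optimal sample complexity of PAC learning, *J. Machine Learning Res.* **17** (38) (2016) 1–15.
13. Haussler, D., Quantifying inductive bias: AI learning algorithms and Valiant's learning framework, *Artificial Intelligence* **36** (1988) 177–221.
14. Kalai, G., Intersection patterns of convex sets, *Israel J. Math.* **48** (1984) 161–174.
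15. Kalai, G. and Meshulam, R., Intersections of Leray complexes and regularity of monomial ideals, *J. Combin. Theory Ser. A* **113** (2006) 1586–1592.
16. Larsen, K.G., Bagging is an optimal PAC learner, in: *Proceedings 36th Conference on Learning Theory* (2023).
17. Mitchell, T.M., Generalization as search, *Artificial Intelligence* **18** (1982) 203–226.
18. Rawal, D. and Zhivotovskiy, N., Majority-of-three is optimal, preprint (2026).
19. Simon, H.U., An almost optimal PAC algorithm, in: *Proceedings 28th Conference on Learning Theory* (2015).
20. Utgoff, P., Shift of bias for inductive concept learning, in: R. Michalski, J. Carbonell and T. Mitchell (Eds.), *Machine Learning* **II** (Morgan Kaufmann, Los Altos, CA, 1986).
21. Valiant, L.G., A theory of the learnable, *Commun. ACM* **27** (1984) 1134–1142.
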